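\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Hpd}{\mathcal{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\eye}{\mathbf{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\title{A short proof of the iteration bound for a log barrier method with nonconvex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinder and Ye showed that a trust-region interior point method (IPM) reaches a $\mu$-approximate Fritz John point of a problem with nonconvex constraints in $\mathcal{O}(\mu^{-7/4})$ iterations. We give a short proof of their theorem, with the same algorithm, parameters, assumptions, and first- and second-order termination criteria. The proof rests on one estimate: after a shift proportional to the size of the dual variables, the Hessian changes by only a small relative amount during a step. This estimate gives both the decrease in the barrier and the second-order guarantee. It also shows that every iteration before the last decreases the barrier, whereas the original analysis obtains a decrease only over pairs of iterations.
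\end{abstract}

\section{Introduction}

Consider the problem
\[
\minimize_{x\in\R^n}\ f(x)\quad\text{subject to}\quad a(x)\ge\zeros,
\]
where $f:\R^n\to\R$ and $a:\R^n\to\R^m$ are smooth and no convexity is assumed. Without a constraint qualification a local minimizer can fail the KKT conditions, but it always satisfies the Fritz John conditions. Following Hinder and Ye \cite{HY}, call $(x,\lambda,t)$ a $\mu$-approximate Fritz John point if
\begin{equation}\label{eq:FJ}
(t,a(x),\lambda)\ge\zeros,\quad \max_i\lambda_ia_i(x)\le2\mu,\quad
\|t\nabla f(x)-\nabla a(x)^T\lambda\|_2\le\mu,\quad t+\|\lambda\|_1=1.
\end{equation}
They find such a point by taking damped trust-region steps on the log barrier
\[
\psi_\mu(x):=f(x)-\mu\sum_{i=1}^m\log a_i(x),\qquad x\in\X:=\{x\in\R^n:a(x)>\zeros\}.
\]
Their main theorem \cite[Theorem 1]{HY} bounds the number of steps by $\mathcal{O}(\mu^{-7/4})$. The obstacle to such a bound is that the derivatives of $\psi_\mu$ blow up at the boundary of $\X$.

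This paper gives a simpler proof of that theorem. We add to the Hessian a multiple of the identity that makes it positive definite, and measure all changes relative to the resulting matrix. These relative changes are small however close the iterate is to the boundary. One side of the estimate bounds the barrier after the step. The other side bounds the curvature after the step.

\paragraph{Outline} Sections~\ref{sec:prelim} and~\ref{sec:related} give the assumptions and discuss earlier work. Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:local} proves the Hessian estimate, and Section~\ref{sec:bound} deduces the theorem. Section~\ref{sec:compare} compares the argument with the original one.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notation} A norm without a subscript is Euclidean for vectors and spectral for matrices. We write $\nabla a(x)$ for the $m\times n$ Jacobian and $\Lag(x,y):=f(x)-y^Ta(x)$ for the Lagrangian. For $x\in\X$ and $S=\diag(a(x))$, put
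\[
\Hpd(x,y):=\nabla^2_{xx}\Lag(x,y)+\mu\nabla a(x)^TS^{-2}\nabla a(x).
\]
Differentiating the barrier gives
\begin{equation}\label{eq:derivs}
\nabla\psi_\mu(x)=\nabla_x\Lag(x,y)\quad\text{and}\quad\nabla^2\psi_\mu(x)=\Hpd(x,y)\qquad\text{when }y=\mu S^{-1}\ones.
\end{equation}
All three of our assumptions are those of \cite{HY}.

\begin{assumption}[Lipschitz derivatives]\label{as:lip}
Each $h\in\{f,a_1,\dots,a_m\}$ is thrice differentiable on $\R^n$. There are $L_1,L_2\in(0,\infty)$ such that the restriction of each such $h$ to any line segment in $\X$, parametrized by length, has an $L_1$-Lipschitz first derivative and an $L_2$-Lipschitz second derivative.
\end{assumption}

\begin{assumption}[Barrier bounded below]\label{as:start}
We have $\psi_\mu^*:=\inf_{x\in\X}\psi_\mu(x)>-\infty$, and a point $x^{(0)}\in\X$ is given.
\end{assumption}

\begin{assumption}[Small $\mu$]\label{as:mu}
The tolerances $\mu,\tau_l,\tau_c>0$ satisfy $\tau_c=(\tau_l^2\mu/L_1)^{1/2}\le1$ and $L_2^2\mu\le L_1^3$.
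\end{assumption}

Apart from calculus, we use two classical results.

\begin{fact}[{\cite{Banach}}]\label{fact:banach}
If $T$ is a symmetric multilinear form on $\R^n$ and $|T[v,\dots,v]|\le L$ for every unit vector $v$, then $|T[v_1,\dots,v_k]|\le L$ for all unit vectors $v_1,\dots,v_k$.
\end{fact}

\begin{fact}[{\cite{Sorensen}, \cite[Corollary 7.2.2]{CGT}}]\label{fact:tr}
Let $H$ be symmetric and $r>0$. If $d$ minimizes $g^Tu+\frac12u^THu$ over $\|u\|\le r$, then for some $\delta\ge0$,
\[
(H+\delta\eye)d=-g,\qquad H+\delta\eye\succeq0,\qquad\delta(r-\|d\|)=0.
\]
\end{fact}

Fact~\ref{fact:banach} serves only to put Assumption~\ref{as:lip} in its usual form. Since $\X$ is open, it bounds the second and third derivatives of $h$ on $\X$ by $L_1$ and $L_2$ in operator norm. Thus, if the segment $[x,x+u]$ lies in $\X$, then
\begin{equation}\label{eq:lip}
\|\nabla^2h(x)\|\le L_1,\qquad\|\nabla^2h(x+u)-\nabla^2h(x)\|\le L_2\|u\|.
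\end{equation}
By the triangle inequality, \eqref{eq:lip} also holds for $h=\Lag(\cdot,y)$ with both constants multiplied by $1+\|y\|_1$.

\subsection{Related work and motivation}\label{sec:related}

For unconstrained problems with Lipschitz Hessians, Nesterov and Polyak \cite{NP} obtain an $\mathcal{O}(\mu^{-3/2})$ bound by showing that a step which makes little progress ends at an approximate second-order stationary point. Our proof follows this pattern. Haeser, Liu and Ye \cite{HLY} obtain the same rate for an IPM with linear constraints.

For nonconvex constraints the closest work is \cite{HY} itself, which contains the only earlier proof of the theorem that we know of. Hamad and Hinder \cite{HH} analyze an adaptive line search method for convex problems, using the local estimates of \cite{HY}. Jiang et al.\ \cite{LUR} make a barrier smooth by a local change of coordinates. Their results concern different algorithms, and they assume a compact sublevel set and linear independence of the active constraint gradients.

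Bounding the relative change of a Hessian is a central idea in the theory of self-concordance of Nesterov and Nemirovskii \cite{NN}. Karimireddy, Stich and Jaggi \cite{KSJ} take such stability as the hypothesis for analyzing Newton and trust-region methods on convex functions. Goldfarb, Lai, Lin and Zhang \cite{GLLZ} study nonconvex functions that become self-concordant when a fixed quadratic, or another fixed function, is added. Our Lemma~\ref{lem:stable} adapts these ideas. A fixed quadratic does not suffice here: for $f(x)=\|x\|^2$ and $a(x)=\|x\|^2-1$ on $\R^2$, the matrix $\nabla^2\psi_\mu(x)$ has the eigenvalue $2-2\mu/a(x)$, which is unbounded below. We therefore choose a new shift at each iterate.

\section{The trust-region IPM}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{HY}. Its radius limits the length of the step, and its step size limits the relative change in the linearized constraints. Any global minimizer may be chosen in the subproblem.

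\begin{algorithm}[ht]
\caption{The trust-region IPM of Hinder and Ye}\label{alg}
\begin{algorithmic}[1]
\State $x\gets x^{(0)}$
\Loop
\State $S\gets\diag(a(x))$, \quad $y\gets\mu S^{-1}\ones$, \quad $r\gets\frac\eta2\sqrt{\frac{\mu}{L_1(1+\|y\|_1)}}$
\State $d_x\in\argmin_{\|u\|\le r}\ \nabla\psi_\mu(x)^Tu+\frac12u^T\nabla^2\psi_\mu(x)u$
\State $d_s\gets\nabla a(x)d_x$, \quad $d_y\gets-\mu S^{-2}d_s$
\State $\alpha\gets\min\{1,\eta/\|S^{-1}d_s\|\}$ \Comment{$\alpha=1$ if $d_s=\zeros$.}
\State $x^+\gets x+\alpha d_x$, \quad $y^+\gets y+\alpha d_y$
\State \textbf{if} $(x^+,y^+)$ satisfies Definition~\ref{def:sip} \textbf{then return} $(x^+,y^+)$
\State $x\gets x^+$
\EndLoop
\end{algorithmic}
\end{algorithm}

As in \cite[Theorem 1]{HY}, the parameter $\eta$ is
\begin{equation}\label{eq:eta}
\eta=\frac1{50}\left(\frac{\tau_l^2\mu}{L_1}\right)^{1/4}=\frac{\tau_c^{1/2}}{50}\le\frac1{50}.
\end{equation}

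\begin{definition}[{\cite{HY}}]\label{def:sip}
A pair $(x,y)$ is a $(\mu,\tau_l,\tau_c)$-approximate second-order stationary interior point (SIP) if\/\footnote{In the version of \cite{HY} that we consulted, the display of (SIP2) omits the minus sign. This is a misprint: the inequality proved there is the one stated here, and without the sign no pair would qualify when $f$ and $a$ are constant.}
\begin{align}
(a(x),y)&>\zeros,\tag{SIP1a}\label{sip:a}\\
|y_ia_i(x)-\mu|&\le\tau_c\mu/2\quad\text{for all }i,\tag{SIP1b}\label{sip:b}\\
\|\nabla_x\Lag(x,y)\|&\le\tau_l\mu\sqrt{1+\|y\|_1},\tag{SIP1c}\label{sip:c}\\
\Hpd(x,y)&\succeq-\tau_c^{1/2}L_1(1+\|y\|_1)\eye.\tag{SIP2}\label{sip:2}
\end{align}
\end{definition}

When $\tau_l,\tau_c\le1$, such a pair gives a solution of \eqref{eq:FJ} with $t=1/(1+\|y\|_1)$ and $\lambda=ty$.

\section{A lemma on local approximations}\label{sec:local}

From here on, Assumptions~\ref{as:lip} and~\ref{as:mu} hold and $\eta$ is given by \eqref{eq:eta}. We first scale away the problem constants and then prove the Hessian estimate.

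\subsection{A change of units}\label{sec:units}

Let $\rho=\sqrt{\mu/L_1}$. Replace $f$ and $a$ by $\xi\mapsto f(\rho\xi)/\mu$ and $\xi\mapsto a(\rho\xi)/\mu$, and take the barrier parameter to be one. The Lipschitz constants become $1$ and $(L_2^2\mu/L_1^3)^{1/2}\le1$, and differences of barrier values are divided by $\mu$. In Algorithm~\ref{alg}, the quantities $x$, $r$ and $d_x$ are divided by $\rho$, while $y$, $S^{-1}d_s$, $\alpha$ and $y^+$ do not change. Finally, $\nabla_x\Lag$ is multiplied by $\rho/\mu$ and $\Hpd$ by $1/L_1$, so Definition~\ref{def:sip} is preserved if $\tau_l$ is replaced by $\rho\tau_l=\tau_c$. We may therefore assume
\begin{equation}\label{eq:units}
\mu=L_1=L_2=1,\qquad\tau_l=\tau_c=(50\eta)^2.
\end{equation}
Both of our lemmas are stated in these units, with $\psi:=\psi_1$.

\subsection{The stability of the shifted Hessian}

Fix $x\in\X$, let $S$, $y$ and $r$ be as in Algorithm~\ref{alg}, and set
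\[
w:=1+\|y\|_1,\qquad B:=S^{-1}\nabla a(x),\qquad H:=\nabla^2\psi(x)=\nabla^2_{xx}\Lag(x,y)+B^TB.
\]
Then $y_i=1/a_i(x)$. The definition of $r$ and the bound $\|\nabla^2_{xx}\Lag(x,y)\|\le w$ give
\begin{equation}\label{eq:basic}
r=\frac{\eta}{2\sqrt w},\qquad B^TB\preceq H+w\eye.
\end{equation}
In particular, $H+2w\eye$ is positive definite. Lemma~\ref{lem:stable} measures the change in $\Hpd$ against this matrix. It lets the dual variables vary freely in a small box, so that it covers both the barrier Hessian and the matrix in \eqref{sip:2}.

\begin{lemma}\label{lem:stable}
Let $x'=x+u$, where $\|u\|\le r$ and $\|Bu\|\le\eta$. Then $[x,x']\subseteq\X$ and, for all $i$,
\begin{equation}\label{eq:slack}
|y_ia_i(x')-1-(Bu)_i|\le\frac{\eta^2}8,\qquad\left|\frac1{a_i(x')}-y_i\right|\le2\eta y_i.
\end{equation}
Moreover, if $|y_i'-y_i|\le2\eta y_i$ for all $i$, then
\begin{equation}\label{eq:stable}
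-10\eta(H+2w\eye)\preceq\Hpd(x',y')-H\preceq10\eta(H+2w\eye).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\theta\in(0,1]$ and $x+tu\in\X$ for all $t\in[0,\theta)$. By Taylor's theorem and \eqref{eq:lip},
\[
|y_ia_i(x+\theta u)-1-\theta(Bu)_i|\le y_ir^2/2\le\eta^2/8.
\]
Hence every $y_ia_i(x+\theta u)$ is within $\eta+\eta^2/8\le1.01\eta$ of one, and $x+\theta u\in\X$. The segment thus has no first point outside the open set $\X$, so it lies in $\X$. Taking $\theta=1$ and using $1.01\eta/(1-1.01\eta)\le2\eta$ gives \eqref{eq:slack}.

To prove \eqref{eq:stable}, fix $v\in\R^n$ and let $N:=(v^T(H+2w\eye)v)^{1/2}$. By \eqref{eq:basic}, both $\|Bv\|$ and $\sqrt w\|v\|$ are at most $N$. With $B':=\diag(a(x'))^{-1}\nabla a(x')$ we have
\[
(B'v-Bv)_i=\left(\frac1{a_i(x')}-y_i\right)\nabla a_i(x)^Tv+\frac{(\nabla a_i(x')-\nabla a_i(x))^Tv}{a_i(x')}.
\]
By \eqref{eq:slack} and \eqref{eq:lip}, the two terms are at most $2\eta|(Bv)_i|$ and $2y_ir\|v\|$ in absolute value. Since $2\|y\|r\le2wr=\eta\sqrt w$, it follows that $\|B'v-Bv\|\le3\eta N$. Therefore
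\begin{equation}\label{eq:part1}
\bigl|\|B'v\|^2-\|Bv\|^2\bigr|\le3\eta N(2N+3\eta N)\le7\eta N^2.
\end{equation}
Next, passing from $(x',y')$ to $(x',y)$ and then to $(x,y)$, we get
\begin{equation}\label{eq:part2}
\bigl|v^T\bigl(\nabla^2_{xx}\Lag(x',y')-\nabla^2_{xx}\Lag(x,y)\bigr)v\bigr|\le(\|y'-y\|_1+wr)\|v\|^2\le3\eta N^2,
\end{equation}
where the first inequality uses \eqref{eq:lip}, and the second uses $\|y'-y\|_1\le2\eta w$ and $r\le\eta$. Adding \eqref{eq:part1} and \eqref{eq:part2} proves \eqref{eq:stable}.
\end{proof}

\section{The iteration bound for approximate Fritz John points}\label{sec:bound}

Lemma~\ref{lem:step} says that an iteration which makes little progress is the last one. The upper bound in \eqref{eq:stable} shows that such an iteration takes a full step and has a small trust-region multiplier. The first-order conditions are then the usual estimates for a Newton step, and the second-order condition comes from the lower bound in \eqref{eq:stable}.

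\begin{lemma}\label{lem:step}
Let Algorithm~\ref{alg} compute $(x^+,y^+)$ from $x\in\X$. Then $x^+\in\X$. If $\psi(x)-\psi(x^+)<\eta^3$, then $(x^+,y^+)$ satisfies Definition~\ref{def:sip}.
\end{lemma}

\begin{proof}
Put $u:=\alpha d_x$ and $z:=Bu$. By construction $\|u\|\le r$, $y_i^+=y_i(1-z_i)$, and $\|z\|\le\eta$, with $\|z\|=\eta$ if $\alpha<1$. So Lemma~\ref{lem:stable} applies to $\theta u$ for every $\theta\in[0,1]$, and $[x,x^+]\subseteq\X$.

Let $\delta$ be the multiplier that Fact~\ref{fact:tr} gives for $d_x$, and let $Q:=u^T(H+\delta\eye)u\ge0$. Then $\nabla\psi(x)^Tu=-Q/\alpha\le-Q$. For some $\theta\in(0,1)$,
\begin{align*}
\psi(x^+)-\psi(x)&=_{(a)}\nabla\psi(x)^Tu+\tfrac12u^T\nabla^2\psi(x+\theta u)u\\
&\le_{(b)}-Q+\tfrac12(1+10\eta)(Q-\delta\|u\|^2)+10\eta w\|u\|^2\\
&\le_{(c)}-\tfrac25Q-\tfrac12\delta\|u\|^2+\tfrac52\eta^3,
\end{align*}
where $(a)$ is Taylor's theorem, $(b)$ uses \eqref{eq:derivs} and \eqref{eq:stable} with $y_i'=1/a_i(x+\theta u)$, a choice that \eqref{eq:slack} permits, and $(c)$ uses $\eta\le1/50$ and $wr^2=\eta^2/4$.

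Now suppose $\psi(x)-\psi(x^+)<\eta^3$. Then $\frac25Q+\frac12\delta\|u\|^2<\frac72\eta^3$, so $Q<9\eta^3$ and $\delta\|u\|^2<7\eta^3$. By \eqref{eq:basic},
\[
\|z\|^2\le Q+wr^2<9\eta^3+\eta^2/4<\eta^2.
\]
Hence $\alpha=1$ and $u=d_x$. Fact~\ref{fact:tr} now gives $\delta r^2=\delta\|u\|^2<7\eta^3$, that is,
\begin{equation}\label{eq:delta}
\delta<28\eta w.
\end{equation}

It remains to check Definition~\ref{def:sip} in the units \eqref{eq:units}. Since $y^+\ge(1-\eta)y$, condition \eqref{sip:a} holds and $w^+:=1+\|y^+\|_1\ge\frac{49}{50}w$. Multiplying the first inequality of \eqref{eq:slack} by $1-z_i$ gives
\[
|y_i^+a_i(x^+)-1|\le z_i^2+(1-z_i)\eta^2/8\le2\eta^2\le\tau_c/2,
\]
which is \eqref{sip:b}. For \eqref{sip:c}, write the equation $(H+\delta\eye)u=-\nabla\psi(x)$ as
\[
\nabla_x\Lag(x,y)+\nabla^2_{xx}\Lag(x,y)u+\sum_iy_iz_i\nabla a_i(x)=-\delta u.
\]
Subtracting this from $\nabla_x\Lag(x^+,y)+\sum_iy_iz_i\nabla a_i(x^+)=\nabla_x\Lag(x^+,y^+)$ yields
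\begin{align*}
\|\nabla_x\Lag(x^+,y^+)\|
&\le\delta r+\|\nabla_x\Lag(x^+,y)-\nabla_x\Lag(x,y)-\nabla^2_{xx}\Lag(x,y)u\|\\
&\qquad+\eta\sum_iy_i\|\nabla a_i(x^+)-\nabla a_i(x)\|\\
&\le_{(a)}\delta r+\tfrac12wr^2+\eta wr
\le_{(b)}\left(14+\tfrac18+\tfrac12\right)\eta^2\sqrt w\le\tau_l\sqrt{w^+},
\end{align*}
where $(a)$ uses \eqref{eq:lip} and Taylor's theorem, and $(b)$ uses \eqref{eq:basic} and \eqref{eq:delta}. Finally, \eqref{eq:stable} with $y'=y^+$, the inequality $H\succeq-\delta\eye$, and \eqref{eq:delta} give
\[
\Hpd(x^+,y^+)\succeq(1-10\eta)H-20\eta w\eye\succeq-48\eta w\eye\succeq-50\eta w^+\eye,
\]
which is \eqref{sip:2}.
\end{proof}

Summing the decreases gives the theorem of Hinder and Ye.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip}, \ref{as:start} and~\ref{as:mu}, Algorithm~\ref{alg} with $\eta$ given by \eqref{eq:eta} returns a $(\mu,\tau_l,\tau_c)$-approximate second-order SIP within
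\[
1+50^3\,\frac{\psi_\mu(x^{(0)})-\psi_\mu^*}{\mu}\left(\frac{L_1}{\mu\tau_l^2}\right)^{3/4}
\]
iterations. Every iteration before the last decreases $\psi_\mu$ by at least $\mu\eta^3$.
\end{theorem}

\begin{proof}
In the original units, Lemma~\ref{lem:step} says that the iterates stay in $\X$ and that an iteration which does not terminate decreases $\psi_\mu$ by at least $\mu\eta^3$. There are at most $(\psi_\mu(x^{(0)})-\psi_\mu^*)/(\mu\eta^3)$ such iterations. Substituting \eqref{eq:eta} and counting the last iteration gives the bound.
\end{proof}

\begin{remark}
Third derivatives were used only to obtain \eqref{eq:lip}. Theorem~\ref{thm:main} therefore also holds for twice continuously differentiable $f$ and $a$ that satisfy \eqref{eq:lip}.
\end{remark}

\section{Comparison with the existing proof}\label{sec:compare}

The proof in \cite{HY} passes through eight lemmas (Lemmas 4--11 there). Three of its main components are not needed here.

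\begin{enumerate}
\item \emph{The third-order expansion of the barrier.} Hinder and Ye bound the third derivative of each $\log a_i$ along the step and sum the remainders to bound the error of the quadratic model. To obtain \eqref{sip:2} they then need a separate comparison of $\Hpd(x^+,y^+)$ with $\nabla^2\psi_\mu(x^+)$. Inequality \eqref{eq:stable} does both jobs.

\item \emph{The analysis of predicted progress.} They bound the slack direction in terms of the optimal value of the subproblem, deduce a lower bound on $\alpha$, and convert this into progress for damped steps. We need no lower bound on $\alpha$. A small actual decrease makes $Q$ small, and this forces $\alpha=1$.

\item \emph{The argument over two iterations.} They certify the curvature at $x^+$ through the subproblem solved at the next iteration. Their count therefore pairs iterations and allows the barrier to increase in one member of a pair. Here \eqref{eq:stable} carries the certificate $H+\delta\eye\succeq0$ from $x$ to $x^+$, so a single subproblem gives all the termination conditions.
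\end{enumerate}

Some ingredients are shared with \cite{HY} and were reproved above in the form we need. The feasibility argument is a continuity argument like the one in their Lemma~5. The calculations for \eqref{sip:b} and \eqref{sip:c} are versions of their Lemmas~6 and~7. The idea of controlling the slack direction through the term $B^TB$ of the Hessian comes from their Lemma~9. The order of the iteration bound is unchanged.

\begin{thebibliography}{99}

\bibitem{Banach}
S.~Banach.
\newblock \"Uber homogene Polynome in $(L^2)$.
\newblock \emph{Studia Mathematica}, 7:36--44, 1938.

\bibitem{CGT}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\newblock \emph{Trust-Region Methods}.
\newblock SIAM, 2000.

\bibitem{GLLZ}
D.~Goldfarb, L.~Lai, T.~Lin, and J.~Zhang.
\newblock Non-convex self-concordant functions: Practical algorithms and complexity analysis.
\newblock arXiv:2511.15019, 2025.

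\bibitem{HLY}
G.~Haeser, H.~Liu, and Y.~Ye.
\newblock Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary.
\newblock \emph{Mathematical Programming}, 178:263--299, 2019.

\bibitem{HH}
F.~Hamad and O.~Hinder.
\newblock An adaptive interior-point method with backtracking line search for convex constrained optimization.
\newblock arXiv:2607.12318, 2026.

\bibitem{HY}
O.~Hinder and Y.~Ye.
\newblock Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints.
\newblock \emph{Mathematics of Operations Research}, 49(4):2402--2424, 2024. arXiv:1807.00404.

\bibitem{LUR}
X.~Jiang, C.~He, J.~Li, M.~Hong, and S.~Zhang.
\newblock LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates.
\newblock arXiv:2612.12556, 2026.

\bibitem{KSJ}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi.
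\newblock Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients.
\newblock arXiv:1806.00413, 2018.

\bibitem{NN}
Y.~Nesterov and A.~Nemirovskii.
\newblock \emph{Interior-Point Polynomial Algorithms in Convex Programming}.
\newblock SIAM, 1994.

\bibitem{NP}
Y.~Nesterov and B.~T. Polyak.
\newblock Cubic regularization of Newton method and its global performance.
\newblock \emph{Mathematical Programming}, 108(1):177--205, 2006.

\bibitem{Sorensen}
D.~C. Sorensen.
\newblock Newton's method with a model trust region modification.
\newblock \emph{SIAM Journal on Numerical Analysis}, 19(2):409--426, 1982.

\end{thebibliography}

\end{document}
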